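\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the normal limit for\\
predictive goodness of fit with a stable witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictive goodness-of-fit test of Lei (2026) searches for new physics by
fitting a departure from a Reference model, the witness, on some folds of a
Poisson sample and evaluating it on the remaining fold. Its calibration starts
from a normal limit theorem for bounded, stable witnesses, whose proof has been
sketched. We give a short and complete proof. The witness is replaced by a
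non-random function before the nuisance estimates are expanded. The folds then
merge into one sum of independent terms, and neither the stability of the
orthogonalized witness nor the covariance between folds has to be studied.
The theorem as printed needs a repair. We show by example that it can fail when
the witness depends on the auxiliary measurement or on the event count, and,
with a simulated Reference, when smoothness in the nuisances is required of the
exact expectations only. Our proof assumes the printed conditions, standard
regularity of the model, and two conditions that exclude these examples, both
implicit in the original sketch. Like the original theorem, it does not cover
witnesses that are pure estimation noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

When can a test that learns its own alternative be calibrated without
pseudo-experiments? In searches for new physics, an answer has to deal with two
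kinds of estimation at once: (i) the departure from the Reference model is
produced by a flexible learner; and (ii) the Reference model has nuisance
parameters, fitted to the data and to an auxiliary measurement.

Ref.~\cite{Lei2026} proposes such a test. The fitted departure, or witness, is
cross-fitted over $K$ folds, and the nuisance error enters the variance through
an orthogonalized witness, as in Neyman's $C(\alpha)$ test~\cite{Neyman1959}.
The main theorem (Appendix~B there) says that the studentized statistic is
asymptotically standard normal if the witness is bounded and stable under the
replacement of one training event. The only argument we know for this theorem
is the sketch that accompanies it, modeled on the central limit theorem for
cross-validation~\cite{Bayle2020,Austern2025,Lei2025}.

That sketch expands in the nuisances first and uses stability second. This
order is costly. The expansion leaves a sum in which the coefficient of each
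event depends on that same event, through the fits of the other folds. The
Efron--Stein inequality is then applied to the orthogonalized witness, which
contains the nuisance estimate, an estimated sensitivity and the inverse of a
random Jacobian, so the response of all three to a single event has to be
controlled. The dependence between folds must be shown to be negligible, and
stability is called on once more for the variance estimate.

In this paper we reverse the order, which removes these tasks.
\begin{itemize}
\item \emph{Stability is used once, on the raw witness.} It places all $K$
  witnesses near one non-random function $f$. The orthogonalization
  coefficients are then close to non-random vectors by continuity alone.
\item \emph{The folds merge.} With $f$ in place of the witnesses, every fold
  contributes a sum of the same function. Their total is a sum over the whole
  sample, so the normal limit needs no covariance between folds. It does not
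  even need independent folds, and it applies to the balanced folds that the
  test actually uses.
\end{itemize}
Besides Taylor's theorem and the inequalities of Markov and Cauchy--Schwarz, the
proof uses the Efron--Stein inequality once and Lindeberg's theorem once. It
invokes no result on cross-validation.

These tools are not new, and the last two appear in the sketch as well.
Replacing a cross-fitted function by its limit, with an error bounded
conditionally on the training folds, is standard in semiparametric
statistics~\cite{Schick1986,Chernozhukov2018}. The closest precedent is
Ref.~\cite{Bayle2020} (Theorem~3 and Proposition~2), which does this for a
bounded number of folds of an i.i.d.\ sample without nuisances and relates it
to stability; Ref.~\cite{Fava2025} does it for split-sample estimating
equations. For a fixed function, the correction for estimated parameters is
classical~\cite{Neyman1959,Pierce1982}. What we add is the observation that
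this replacement, made at the outset, reduces the whole theorem to that
classical calculation.

One qualification is necessary: read literally, the theorem of
Ref.~\cite{Lei2026} is false. Redrawing a training event changes neither the
auxiliary measurement nor the number of events, so a witness that depends on
these two alone is perfectly stable, and yet it can give a non-normal limit.
(That replace-one stability does not control the dependence on the sample size
is noted in Section~2.2 of Ref.~\cite{Lei2025}.) With a simulated Reference,
the smoothness condition must also say something about the sum that is
computed, and not only about its mean. We therefore write out two conditions
that the sketch uses implicitly, together with the usual regularity of the
Reference model, and prove the theorem under them. Neither of the two can be
dropped.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:test} recalls the
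test and states the theorem. Section~\ref{sec:proof} is the proof.
Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:discussion} discusses the scope of the result.
Appendix~\ref{app:check} gives sufficient conditions for the two added
assumptions.

\section{Statistical setup}\label{sec:setup}

The setting is that of Ref.~\cite{Lei2026}. We write $n$ for its expected number
of events $N_0$, and let $n\to\infty$ with $K\ge2$ fixed.

\paragraph{Data.} The Reference intensity at the nuisance value
$\nu\in\mathbb R^d$ is $np_\nu$, and $\mu_\nu(u)=\int u\,p_\nu$. \emph{An omitted
subscript $\nu$ always means the true value $\nu^*$.} We put
$\|u\|^2=\mu(u^2)$ and $Q=\mu/\mu(1)$. Under $H_0$ the data
$\mathcal D=\{X_i\}$ form a Poisson process of intensity $np$, with $N$ events.
They are split at random into folds $\mathcal D_k$ of sizes $N_k$. The folds are
either \emph{balanced}, with sizes that differ by at most one, or
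\emph{independent}, with a uniform label drawn for each event. In both cases
$N_k=n\mu(1)/K+O_P(\sqrt n)$, and given the sizes the events are i.i.d.\ with
law $Q$.

\paragraph{Auxiliary measurement.} We observe $\hat\nu_A\sim N(\nu^*,\Sigma_A)$,
where $\Sigma_A^{-1}=n\Lambda$ for a fixed positive definite $\Lambda$. Thus
$\Delta_A=\Sigma_A^{-1}(\hat\nu_A-\nu^*)$ has the law $N(0,n\Lambda)$.

\paragraph{Access to the Reference model.}
\begin{itemize}
\item \emph{Sample access.} Simulated events $Y_e$ come from finitely many
  strata $l$, in fixed proportions $\pi_l>0$. Fold $k$ holds a set
  $\mathcal R_{kl}$ of $\pi_lM_k$ independent events from stratum $l$. As in
  Ref.~\cite{Lei2026}, we condition on these sizes and ignore rounding. The
  weights $r_k=n/(KM_k)$ tend to a fixed $r$. The nuisances act through a known
  map $T_\nu$ and a factor $w_\nu$, the exponential of the normalization
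  nuisance; we set $u(T_\nu Y)=0$ when $T_\nu Y$ fails the event selection.
  Stratum $l$ generates a part $p_{l,\nu}$ of $p_\nu=\sum_lp_{l,\nu}$: for $Y$
  drawn from it,
  \[
  \mu_{l,\nu}(u):=\int u\,p_{l,\nu}=\pi_l\,w_\nu\,\E\,u(T_\nu Y).
  \]
  Fold $k$ therefore gives unbiased estimates of $\mu_{l,\nu}$ and $\mu_\nu$,
  \[
  \bar\mu^k_{l,\nu}(u)=\frac{w_\nu}{M_k}\sum_{e\in\mathcal R_{kl}}u(T_\nu Y_e),
  \qquad \bar\mu^k_\nu=\sum_l\bar\mu^k_{l,\nu}.
  \]
\item \emph{Oracle access.} Integrals are exact. The formulas below cover this
  case with one stratum, $\bar\mu^k_\nu=\mu_\nu$ and $r_k=r=0$.
\end{itemize}
The expectations $\mathbb E_{k,\nu}$ and $\bar{\mathbb E}_{k,\nu}$ of
Ref.~\cite{Lei2026} are $\frac nK\mu_\nu$ and $\frac nK\bar\mu^k_\nu$. The noise
of fold $k$ is the linear functional
\[
\xi_k(u)=\sum_{i\in\mathcal D_k}u(X_i)-\frac nK\,\bar\mu^k(u).
\]

\section{The test}\label{sec:test}

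\subsection{The statistic and its calibration}

The nuisance estimate $\hat\nu_k$ and the witness $\phi_k$ are computed from the
events outside fold $k$, from $\hat\nu_A$, and possibly from an independent
random seed. The statistic is
\[
S=\sum_kS_k,\qquad
S_k=\sum_{i\in\mathcal D_k}\phi_k(X_i)-\frac nK\,\bar\mu^k_{\hat\nu_k}(\phi_k).
\]
The size of the witness is $\sigma_\phi=[\E\Var_Q(\phi_k)]^{1/2}$; we take
$\sigma_\phi>0$ and $\E\|\phi_k\|^2<\infty$.

Let $\psi_\nu$ be the estimating function of the nuisance fit and $J_k$ its
estimated Jacobian. The sensitivity $g_k$ is the gradient of
$\nu\mapsto\frac nK\mu_\nu(\phi_k)$ at $\hat\nu_k$, or any approximation to it
with error $o_P(n\sigma_\phi)$, such as the finite differences of
Appendix~\ref{app:check}. The orthogonalized witness $\tilde\phi_k$ is defined by
\[
b_k=(K-1)J_k^{-\top}g_k,\qquad c=\sum_kJ_k^{-\top}g_k,\qquad
\tilde\phi_k=\phi_k-b_k^\top\psi_{\hat\nu_k}.
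\]
The data and Reference variances come from one quadratic form,
\begin{equation}\label{eq:v}
v(u)=\sum_l\Big\{\mu_l(u^2)+r\big[w\,\mu_l(u^2)-\mu_l(u)^2/\pi_l\big]\Big\}.
\end{equation}
The square bracket equals $\pi_lw^2\Var u(TY)$, so $v(u)\ge\|u\|^2$. Let $v_k$
be~\eqref{eq:v} with $r_k$ for $r$, and let $\hat v_k$ be~\eqref{eq:v} with
$r_k$, $w_{\hat\nu_k}$, $\bar\mu^k_{l,\hat\nu_k}$ for $r$, $w$, $\mu_l$.
Expanding the within-stratum sums of squares of Ref.~\cite{Lei2026} shows that
its $\hat V^D_k+\hat V^R_k$ is $\frac nK\hat v_k(\tilde\phi_k)$. The estimated
variance and its target are therefore
\begin{align*}
\hat V_0&=\frac nK\sum_k\hat v_k(\tilde\phi_k)+n\,c^\top\Lambda c,\\
\sigma_S^2&=\frac nK\sum_kv_k(\phi_k-b_k^\top\psi)+n\,c^\top\Lambda c.
\end{align*}
The test reports $Z=S/(\hat V_0+\hat V_{\rm fit})^{1/2}$. The form of
$\hat V_{\rm fit}$ plays no role here. It is derived for independent folds, with
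$b_k$ computed outside fold $k$, as an estimate of the cross-fold covariance
\begin{equation}\label{eq:cov}
\sum_{j\ne k}\Cov(U_j,U_k),\qquad U_k=\xi_k(\phi_k-b_k^\top\psi).
\end{equation}

\subsection{Conditions and statement}

\paragraph{The printed conditions.} Ref.~\cite{Lei2026} assumes the following.
\begin{description}
\item[(D)] The data, the Reference sample and $\hat\nu_A$ are independent, with
  the laws of Section~\ref{sec:setup}.
\item[(N)] The second derivative of $\nu\mapsto\mu_\nu(\phi_k)$ exists and is
  $O_P(\sigma_\phi)$ uniformly near $\nu^*$, and\footnote{Ref.~\cite{Lei2026}
  pools the training Reference folds. For equal $M_k$ this gives the same
  bracket. Otherwise the two differ by a centered sum with weights $o(1)$, which
  is $o_P(\sqrt n)$ and falls into the remainder.}
  \[
  \hat\nu_k-\nu^*=J_k^{-1}\Big[\sum_{j\ne k}\xi_j(\psi)+\Delta_A\Big]+o_P(n^{-1/2}).
  \]
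\item[(W1)] For a constant $B$, the bound $|\phi_k|\le B\sigma_\phi$ holds
  wherever events can lie, with probability tending to one.
\item[(W2)] If $\phi_k^{(i)}$ is the witness obtained after redrawing training
  event $i$, of either type, then
  $\E\sum_i\|\phi_k-\phi_k^{(i)}\|^2=o(\sigma_\phi^2)$.
\end{description}
We have written (W2) in the form in which the sketch uses it: the mean-square
bound $o(\sigma_\phi^2/n)$ for one event, summed over the training events.

\paragraph{The implicit conditions.} Let $\mathcal G$ be the $\sigma$-field
generated by the fold sizes, $\hat\nu_A$ and the seeds.
\begin{description}
\item[(M)] The model is regular. It has a score $s\in L_2(\mu)$, with
  $\partial_\nu\mu_\nu(u)|_{\nu^*}=\mu(us)$ for bounded $u$. The functions
  $p_{l,\nu}$, $\psi_\nu p_{l,\nu}$ and $\psi_\nu\psi_\nu^\top p_{l,\nu}$ are
  integrable and $L_1$-continuous at $\nu^*$. Finally, $J_k/n$ tends in
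  probability to a fixed invertible matrix $J$.
\item[(W3)] There is a non-random $f^\circ$, which may depend on $n$, such that
  $\E\|\E[\phi_k\,|\,\mathcal G]-f^\circ\|^2=o(\sigma_\phi^2)$ for every $k$.
\item[(T)] The Reference error $e_k(\nu)=(\bar\mu^k_\nu-\mu_\nu)(\phi_k)$
  satisfies $e_k(\hat\nu_k)-e_k(\nu^*)=o_P(\sigma_\phi/\sqrt n)$.
\end{description}
Condition (M) does not involve the witness. It makes precise what is presupposed
when one differentiates under the integral, inverts $J_k$ and plugs $\hat\nu_k$
into a variance. Condition (W3) concerns only the inputs that (W2) leaves
untouched. Step~2 of the sketch relies on it when it compares the witness with
its average over all inputs, $\hat\nu_A$ included. Condition (T) is what Step~1
of the sketch relies on when it treats its remainder as second order. It is
empty with oracle access, and it is automatic if the smoothness in (N) is
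understood to hold for the Reference estimate too (Appendix~\ref{app:check}).

\begin{theorem}
Assume $H_0$, {\rm(D), (N), (W1), (W2)} and {\rm(M), (W3), (T)}.
\begin{enumerate}
\item[\rm(a)] With balanced or independent folds, and with either kind of access,
\[
S/\sqrt{\hat V_0}\rightsquigarrow N(0,1),\qquad
\hat V_0/\sigma_S^2\to1\ \text{in probability}.
\]
Hence $Z\rightsquigarrow N(0,1)$ whenever $\hat V_{\rm fit}/\sigma_S^2\to0$ in
probability.
\item[\rm(b)] Let the folds be independent and $b_k$ be computed outside fold
$k$. Set $b_k$ to zero when $|b_k|>C_0\sigma_\phi$, where the constant $C_0$ is
sufficiently large; this event has probability tending to zero. Then the
covariance~\eqref{eq:cov}, divided by $\sigma_S^2$, tends to zero in probability.
\end{enumerate}
\end{theorem}
The truncation in (b) makes the covariance well defined: the conditions control
$b_k$ in probability only, and give it no moments.

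\section{Proof of the theorem}\label{sec:proof}

We use two textbook results. The Efron--Stein inequality~\cite{Efron1981,Steele1986}
states that a square-integrable function $F$ of independent variables has
$\Var F\le\frac12\sum_i\E(F-F^{(i)})^2$, where $F^{(i)}$ is $F$ with its $i$th
argument redrawn. Lindeberg's theorem~\cite[Theorem~27.2]{Billingsley1995}
implies that a sum of $O(n)$ independent centered terms, divided by its standard
deviation, tends to $N(0,1)$ if the squares of the terms are uniformly
integrable and the variance of the sum is at least a positive constant times $n$.

Let $\mathcal F_k$ be generated by $\mathcal G$ and the events outside fold $k$.

\begin{lemma}
If a function $u$ and a value $\nu=\nu^*+o_P(1)$ are $\mathcal F_k$-measurable, then
\[
(\bar\mu^k_{l,\nu}-\mu_{l,\nu})(u)=O_P\big(\sqrt{\mu_\nu(u^2)/n}\big),\qquad
\xi_k(u)=O_P\big(\sqrt n\,\|u\|\big).
\]
\end{lemma}
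\begin{proof}
Given $\mathcal F_k$, the events of fold $k$ are independent and $u,\nu$ are
fixed. The first quantity then has mean zero and variance at most
$w_\nu\mu_{l,\nu}(u^2)/M_k$. For the second, adding the data variance, the
squared mean and the Reference variance gives
\begin{equation}\label{eq:second}
\E\big[\xi_k(u)^2\,\big|\,\mathcal F_k\big]\le
\Big\{\frac{N_k+(N_k-n\mu(1)/K)^2}{\mu(1)}+\frac nK\,r_kw\Big\}\|u\|^2 ,
\end{equation}
and the factor in braces is $O_P(n)$. Apply Markov's inequality conditionally.
\end{proof}

Dividing $\phi_k$ and $g_k$ by $\sigma_\phi$ does not change the ratios that we
study, so we take $\sigma_\phi=1$.

\begin{enumerate}
\item \emph{Freezing the witness.} Apply the Efron--Stein inequality to
$\phi_k(x)$ given $\mathcal G$, and integrate over $x$. By (W2),
$\E\|\phi_k-\E[\phi_k\,|\,\mathcal G]\|^2\to0$, so
$\E\|\phi_k-f^\circ\|^2\to0$ by (W3). Let $f$ be $f^\circ$ clipped to $[-B,B]$.
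On the event of (W1), $|f^\circ-f|\le|f^\circ-\phi_k|$, so the non-random number
$\|f^\circ-f\|$ tends to zero. Since
$\E\|\phi_k\|^2\ge\mu(1)\sigma_\phi^2$, we obtain
\begin{equation}\label{eq:freeze}
\E\|\phi_k-f\|^2\to0,\qquad |f|\le B,\qquad \liminf\|f\|>0 .
\end{equation}
Stability is not used again. Define the bounded non-random vectors
$\gamma=\mu(fs)$, $a=J^{-\top}\gamma$ and $b=(1-1/K)\,a$, and put
\[
h=f-b^\top\psi,\qquad \tau^2=v(h)+a^\top\Lambda a .
\]

\item \emph{The numerator.} By (N), (M) and the Lemma,
$\hat\nu_k-\nu^*=O_P(n^{-1/2})$. Along the segment from $\nu^*$ to $\hat\nu_k$,
the gradient of $\mu_\nu(\phi_k)$ is therefore $\mu(\phi_ks)+O_P(n^{-1/2})$.
This is $\gamma+o_P(1)$ by~\eqref{eq:freeze} and Cauchy--Schwarz. In particular
$J_k^{-\top}g_k=a/K+o_P(1)$, and
\begin{equation}\label{eq:coef}
b_k=b+o_P(1),\qquad c=a+o_P(1).
\end{equation}
By the mean value theorem and (T),
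\[
S_k=\xi_k(\phi_k)-\frac nK\,\gamma^\top(\hat\nu_k-\nu^*)+o_P(\sqrt n).
\]
The Lemma gives $\xi_k(\phi_k-f)=o_P(\sqrt n)$. Inserting (N),
\[
S_k=\xi_k(f)-\frac1K\,a^\top\Big[\sum_{j\ne k}\xi_j(\psi)+\Delta_A\Big]+o_P(\sqrt n).
\]
In the sum over $k$ each $\xi_j(\psi)$ occurs $K-1$ times, so
\begin{equation}\label{eq:L}
S=L+o_P(\sqrt n),\qquad L=\sum_k\xi_k(h)-a^\top\Delta_A .
\end{equation}

\item \emph{The denominator.} Let $u$ be a product of two entries of
$(1,\phi_k,\psi_{\hat\nu_k})$, and $u^*$ the same product for $(1,f,\psi)$. We
claim that
\begin{equation}\label{eq:moments}
\bar\mu^k_{l,\hat\nu_k}(u)=\mu_{l,\hat\nu_k}(u)+o_P(1)=\mu_l(u^*)+o_P(1).
\end{equation}
For the second equality, (W1) and (M) let us replace $\hat\nu_k$ by $\nu^*$, and
then~\eqref{eq:freeze} and Cauchy--Schwarz let us replace $\phi_k$ by $f$. For
the first, clip $u$ at $\pm t$; the Lemma handles the clipped part. On the event
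of (W1) the rest is at most $(1+B^2+|\psi_{\hat\nu_k}|^2-t)_+$ in absolute value.
By (M) the $\mu_{\hat\nu_k}$-integral of this bound tends in probability to
$\mu\big((1+B^2+|\psi|^2-t)_+\big)$, which vanishes as $t\to\infty$. Markov's
inequality given $\mathcal F_k$ now proves~\eqref{eq:moments}.

By~\eqref{eq:v}, $\hat V_0/n$ is a fixed polynomial in these moments and in
$b_k$, $c$, $r_k$, $w_{\hat\nu_k}$. The same polynomial, with $w$ and the exact
moments at $\nu^*$, gives $\sigma_S^2/n$. The non-random approximations
in~\eqref{eq:coef} and~\eqref{eq:moments} are bounded, so
\begin{equation}\label{eq:var}
\hat V_0/n=\tau^2+o_P(1),\qquad \sigma_S^2/n=\tau^2+o_P(1).
\end{equation}

\item \emph{The normal limit.} The data folds have disappeared from $L$:
\[
L=\Big[\sum_{i\in\mathcal D}h(X_i)-n\mu(h)\Big]
-\frac nK\sum_k(\bar\mu^k-\mu)(h)-a^\top\Delta_A .
\]
The three terms are independent and centered, and their variances add up to
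$\frac nK\sum_kv_k(h)+na^\top\Lambda a=n(\tau^2+o(1))$. As $v(h)\ge\|h\|^2$ and
$\Lambda$ is positive definite,
$\|f\|\le\|h\|+|a|\,\mu(|\psi|^2)^{1/2}\le C\tau$ for a constant $C$. Hence
$\liminf\tau>0$ by~\eqref{eq:freeze}.

Write $\mathcal D$ as a superposition of $\lceil n\rceil$ i.i.d.\ Poisson
processes, each of intensity at most $p$, and $\Delta_A$ as a sum of
$\lceil n\rceil$ i.i.d.\ normal vectors. Then $L$ is a sum of $O(n)$ independent
centered terms. Their squares are uniformly integrable, because $|a|$ is bounded
and $|h|$ is at most a constant times the fixed function $1+|\psi|\in L_2(\mu)$.
Lindeberg's theorem gives $L/(\tau\sqrt n)\rightsquigarrow N(0,1)$. Together
with~\eqref{eq:L} and~\eqref{eq:var}, this proves~(a).
\end{enumerate}

Part (b) is a by-product. Take $C_0>\sup_n|b|$. By~\eqref{eq:coef} the truncation
acts with vanishing probability, and after it $\E|b_k-b|^2\to0$. The function
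$u=\phi_k-b_k^\top\psi-h$ thus has $\E\|u\|^2\to0$, and it is independent of
$N_k$. Taking expectations in~\eqref{eq:second} gives
$\E\,(U_k-\xi_k(h))^2=o(n)$. The $\xi_k(h)$ are independent with variances
$O(n)$, so $\Cov(U_j,U_k)=o(n)$ for $j\ne k$ by Cauchy--Schwarz. Now
use~\eqref{eq:var} and $\liminf\tau>0$.\qed

\section{Where the printed statement fails}\label{sec:examples}

Both examples have $K=2$ balanced folds, one nuisance, $\nu^*=0$ and $\Lambda=1$.
Both satisfy (D), (N), (W1), (W2) and (M). Below, $G_0,G_1,G_2$ are independent
standard normal variables, and $\sgn0=1$.

\subsection{Without (W3)}

Take oracle access, so that (T) is empty, with $p_\nu=e^\nu$ on $[0,1]$ and
$\psi=s=1$. The likelihood fit solves $N_{3-k}=\frac n2e^\nu+n(\nu-\hat\nu_A)$,
and the delta method gives (N) with $J=3/2$. For the fixed witness $f(x)=x$,
without rescaling,
\[
a=\tfrac13,\qquad h(x)=x-\tfrac16,\qquad \mu(h)=\tfrac13,\qquad
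\tau^2=\tfrac7{36}+\tfrac19=\tfrac{11}{36}.
\]
Let $W$ be either $-\sqrt n\,\hat\nu_A$ or $(N-n)/\sqrt n$. In both cases
$\Cov(L/\sqrt n,W)=1/3$. By~\eqref{eq:L}, \eqref{eq:var} and the bivariate central
limit theorem,
\[
\Big(W,\ S/\sqrt{\hat V_0}\Big)\rightsquigarrow
\Big(G_1,\ (2G_1+\sqrt7\,G_2)/\sqrt{11}\Big).
\]
Now change the witness to
\[
\phi_k(x)=\sgn(-\hat\nu_A)\,x\qquad\text{or}\qquad
\phi_k(x)=\sgn(N_{3-k}-n/2)\,x .
\]
Both are allowed in Ref.~\cite{Lei2026}, and the sum in (W2) is zero for both.
With probability tending to one, the change multiplies $S$ by the corresponding
$\sgn W$ and leaves $\hat V_0$ as it was. Therefore
\[
S/\sqrt{\hat V_0}\rightsquigarrow(2|G_1|+\sqrt7\,G_2)/\sqrt{11},
\]
a law with mean $\sqrt{8/(11\pi)}\approx0.48$.

\subsection{Without (T)}

Take sample access with one stratum, $M_k=n/2$, $w_\nu\equiv1$, $Y\sim N(0,1)$,
$T_\nu y=y+\nu$ and $\psi(x)=x$. Use the non-random witness $f(x)=\cos nx$, for
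which (W3) holds, and the exact $g_k$. Its expectation
$\mu_\nu(f)=e^{-n^2/2}\cos n\nu$ has the smoothness required in (N). The
estimating equation is linear, with root $(3n/2)^{-1}[\xi_{3-k}(\psi)+\Delta_A]$.

Let $R_k$ be the sum of $f(Y_e)$ over Reference fold $k$. Define $\hat\nu_k$ by
moving the root by at most $2\pi/n$, so that $\cos n\hat\nu_k=\sgn R_{3-k}$. This
uses the training fold only and stays within the remainder allowed by (N). Since
$f(y+\hat\nu_k)=\sgn(R_{3-k})f(y)$,
\begin{align*}
\frac S{\sqrt n}&=\frac1{\sqrt n}\Big[\sum_{i\in\mathcal D}f(X_i)
-\sgn(R_2)R_1-\sgn(R_1)R_2\Big]\\
&\rightsquigarrow\frac{G_0}{\sqrt2}-\frac{\sgn(G_1G_2)}2\,\big(|G_1|+|G_2|\big).
\end{align*}
Eq.~\eqref{eq:var} was proved without (T), and gives $\hat V_0/n\to1$ in
probability. The limit of $S/\sqrt{\hat V_0}$ thus has variance $1+1/\pi$.

\section{Discussion}\label{sec:discussion}

Under the conditions of the theorem, the predictive test is asymptotically the
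classical test of one non-random function with estimated nuisances. Making this
reduction first is what shortens the proof.

\paragraph{What the reduction gives.} After Step~1, the proof of (a) needs only
that the normalized witnesses be within $o_P(1)$, in $L_2(\mu)$, of a common
bounded non-random function that stays away from zero in norm. Any learner with
this property can be used in place of one satisfying (W2) and (W3), as in the
i.i.d.\ theory of Refs.~\cite{Bayle2020,Fava2025}. No assumption of a
non-degenerate variance is needed either. By Step~4, if the nuisance fit removes
much of the witness, the auxiliary term $a^\top\Lambda a$ is correspondingly large.

\paragraph{Limitations and outlook.}
\begin{itemize}
\item \emph{The added conditions.} The examples show that (W3) and (T) cannot be
  deleted. They do not show that either is necessary for every particular learner.
\item \emph{The degenerate regime.} The witnesses in the experiments of
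  Ref.~\cite{Lei2026} are estimation noise under $H_0$ and violate (W2). Neither
  the original theorem nor this paper applies to them. For i.i.d.\ data,
  Ref.~\cite{Fava2026} obtains a normal limit in such a regime under a locality
  condition. We have not examined whether it extends to the present setting.
\end{itemize}

\appendix
\section{Checking the added conditions}\label{app:check}

The results of this appendix are not used in the proof. A change $u$ of the
witness is measured by $(\E\|u\|^2)^{1/2}$.

\begin{proposition}
Assume $H_0$, {\rm(D), (N), (W1)} and {\rm(M)}.
\begin{enumerate}
\item[\rm(i)] Let all folds use the same learner, with equal $M_k$. Suppose that
adding one independent training data event changes the witness by
$o(\sigma_\phi/\sqrt n)$, uniformly in the number of such events, and that
redrawing $\hat\nu_A$ and the seed changes it by $o(\sigma_\phi)$. Then
{\rm(W3)} holds.
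\item[\rm(ii)] If $\nu\mapsto\bar\mu^k_\nu(\phi_k)$ also obeys the
second-derivative bound in {\rm(N)}, then {\rm(T)} holds.
\item[\rm(iii)] If, for an independent event $Y$ from each stratum,
\[
\E\big[\{\phi_k(T_{\hat\nu_k}Y)-\phi_k(T_{\nu^*}Y)\}^2\,\big|\,\mathcal F_k\big]
=o_P(\sigma_\phi^2),
\]
then {\rm(T)} holds.
\item[\rm(iv)] Central differences of $\frac nK\bar\mu^k_\nu(\phi_k)$ at
$\hat\nu_k$ are an admissible $g_k$ if their step satisfies $\varepsilon\to0$ and
$\varepsilon\sqrt n\to\infty$.
\end{enumerate}
\end{proposition}
Part (iii) is the relevant one when an event selection makes the Reference sum
discontinuous in $\nu$.

\begin{proof}
Take $\sigma_\phi=1$.

(i) Let $A$ collect $\hat\nu_A$ and the seed of fold $k$. Then
$\E[\phi_k\,|\,\mathcal G]=F(N-N_k,A)$, where neither $F$ nor the law of $A$
depends on $k$. Put $m=\lfloor(1-1/K)n\mu(1)\rfloor$, so that
$\E(N-N_k-m)^2=O(n)$. By Jensen's inequality, a unit step in the first argument
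of $F$ changes it by $o(n^{-1/2})$. The fold sizes are independent of $A$, so the
triangle inequality gives $\E\|F(N-N_k,A)-F(m,A)\|^2\to0$. The same holds for an
independent copy $A'$. The second hypothesis and Jensen's inequality then give
$\E\|F(m,A)-F(m,A')\|^2\to0$, and (W3) follows with $f^\circ=\E F(m,A)$.

(ii) The second derivative of $e_k$ is $O_P(1)$. By the Lemma,
$e_k=O_P(n^{-1/2})$ at $\nu^*$ and at the $d$ points obtained by adding
$n^{-1/4}$ to one coordinate. Taylor's theorem gives
$\partial_\nu e_k(\nu^*)=O_P(n^{-1/4})$, and then
$e_k(\hat\nu_k)-e_k(\nu^*)=O_P(n^{-3/4})$.

(iii) Given $\mathcal F_k$, the difference $e_k(\hat\nu_k)-e_k(\nu^*)$ is
$1/M_k$ times the centered sum of the $O(n)$ independent variables
$w_{\hat\nu_k}\phi_k(T_{\hat\nu_k}Y_e)-w_{\nu^*}\phi_k(T_{\nu^*}Y_e)$. Their
conditional second moments are $o_P(1)$, by the hypothesis, (W1) and the
continuity of $w_\nu$. Its conditional variance is therefore $o_P(1/n)$.

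(iv) By (N), the central difference of the exact expectation has error
$O_P(n\varepsilon)$. By the Lemma, using the Reference estimate adds
$O_P(\sqrt n/\varepsilon)$. Both are $o_P(n)$.
\end{proof}

\end{document}
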